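# A Rule of Signs for Bang-Ride Control of Diagonal Linear Systems under Monotone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applying the maximum feasible input at all times is a standard heuristic in battery charging. This work determines what replaces it when it is not optimal. We consider terminal-cost problems for single-input diagonal linear systems with distinct real eigenvalues. The input is non-negative, and zero input is always feasible, strictly so for state constraints. The path constraints tighten as the states grow, but may be nonlinear, nonconvex, and time-varying. Suppose that only some modes are rewarded, meaning that lowering any other mode at the terminal time does no harm. We prove that some optimal input then alternates between rests and pulses of maximum feasible input. Its arcs can be assigned to distinct modes, in order of decreasing eigenvalue, so that every pulse receives a rewarded mode. Hence the number of pulses is at most the number of rewarded modes, whatever the dimension and the horizon. To maximize one mode, it suffices to delay the heuristic. For non-positive eigenvalues and non-negative linear objectives, we determine the worst-case number of pulses exactly. An application to the single-particle battery model with its full diffusion dynamics is given.

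## I. INTRODUCTION

Many charging protocols apply, at each instant, the largest current that the operating limits allow. The constant-current-constant-voltage (CC-CV) profile is the best-known example, and the *hybrid simulation* of [2] computes such profiles for general models in one forward pass. The resulting input is *bang-ride* [3]: some constraint is always active.

Shi et al. [1] study when this input meets the necessary conditions of Pontryagin's maximum principle (PMP). They also give a two-state example in which it performs poorly. There, the numerically optimal input stays at zero for most of the horizon and acts only near the end. The example raises three questions:

- *When the maximum feasible input is not optimal, how often must an optimal input leave it?*
- *Does the answer depend on the dimension, the horizon, or the shape of the constraints?*
- *For which objectives is it enough to delay the hybrid simulation?*

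*Related Work:* Optimality of the maximum feasible input for monotone systems is studied in [4], [5]. In discrete time, [5] treats nonlinear constraints that decrease in the state, gives an exact test for linear problems, and exhibits a counterexample. Charge maximization for diffusion equations is solved in [6]. The closest result is [1, Prop. 5.1], which concerns diagonal systems with constraints increasing in the state. It requires the objective to depend on the slowest mode and every active constraint to increase with the input. The latter hypothesis excludes arcs on the lower input bound. These works concentrate on the case in which the heuristic succeeds.

For constant input bounds and real eigenvalues, Feldbaum's theorem [7] gives at most $n-1$ switches in dimension $n$. The switching function is then an exponential sum, whose zeros are counted by Descartes' rule [8]. Recent switching counts for constant bounds include [9], [10]. Path constraints destroy the exponential form, and state constraints can cause infinitely many junctions even for linear dynamics [11]. Arc counts for chains of integrators with box constraints are obtained in [12] when chattering is absent. For a constant input bound, our reduction theorem belongs to the classical Markov moment problem [13]. Our estimate of truncated sums is in the spirit of the Chebyshev–Markov–Krein inequalities [13], [14].

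*Contribution:* We answer the three questions for terminal objectives and diagonal systems with distinct real eigenvalues, under constraints that increase in the state and permit zero input (Assumption 2.1).

First, we prove a rule of signs for nondegenerate extremals (Theorem 3.1). It restricts the order of pulses and rests using only the signs of the terminal costate. In particular, Feldbaum's bound survives this whole class of nonlinear constraints.

Second, for any chosen modes, every admissible input can be replaced by one that gives those modes the same terminal values, raises no other terminal value, and uses no more pulses than there are chosen modes (Theorem 4.1). This gives global optima without convexity or assumptions on the unknown optimal trajectory. For an objective that maximizes one mode, a delayed hybrid simulation is optimal.

Third, for non-positive eigenvalues and non-negative linear objectives, every pattern allowed by the rule occurs under a single linear time-invariant path constraint (Theorem 5.1). If one coefficient of the constraint has the opposite sign, the number of pulses can be unbounded in dimension three.

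*Outline:* Section II formulates the problem. Sections III, IV, and V present the rule of signs, the reduction to few pulses, and sharpness. Section VI treats the battery model. Proofs are collected in the Appendix.

*Notation:* Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\psi^{\pm}=\max\{\pm\psi,0\}$. The signs $+$ and $-$ are identified with $1$ and $-1$. For $c\in\mathbb R^n$, let $P(c)=\{j\mid c_j>0\}$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. System and Constraints

Consider the problem

$$
\min_u\ \phi(x(t_f))\quad\text{s.t.}\quad x(t_f)\in Z, \tag{1}
$$

$$
\dot x=Ax+\mathbf 1u,\qquad x(0)=x_0, \tag{2}
$$

$$
0\le u(t)\le U(t,x(t)),\qquad h(t,x(t))\le 0, \tag{3}
$$

where $A=\operatorname{diag}(a_1,\dots,a_n)$ and $a_1>\dots>a_n$. The horizon $t_f$ is fixed, $\phi$ is lower semicontinuous, $Z$ is closed, and $u$ is measurable. We call $x_j$ the $j$th *mode*. A trajectory is *admissible* if it satisfies (2) and (3). A pair $(t,x)$ is *reachable* if a trajectory admissible on $[0,t]$ ends at $x$. Write

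$$
\dot h_i(t,x,u)=\partial_th_i+\nabla_xh_i^\top(Ax+\mathbf 1u).
$$

**Assumption 2.1 (Monotone constraints).**

(a) The function $U:[0,t_f]\times\mathbb R^n\to[0,u_{\max}]$ is measurable in $t$, Lipschitz in $x$ uniformly in $t$, and non-increasing in each $x_j$.

(b) Either $h$ is absent, or it has finitely many $C^1$ components with $\nabla_xh_i\ge0$, $\nabla_xh_i\ne0$, and $h(0,x_0)<0$.

(c) At every reachable pair with $h_i(t,x)=0$, we have $\dot h_i(t,x,0)<0$.

Mixed constraints that increase with the input and the state enter through $U$, the largest input that satisfies all of them. Several constraints may be active at once. Condition (c) shows that zero input can be continued from any reachable pair. It also gives, along any admissible trajectory,

$$
u=0\text{ on }[s,t]\quad\Longrightarrow\quad h<0\text{ on }(s,t]. \tag{4}
$$

Indeed, a zero of $h_i$ in $(s,t]$ would have a negative left derivative, so $h_i$ would be positive just before it.

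### B. Pulses and Rests

As in [1], define the control set

$$
\mathcal D(t,x)=\{u\in[0,U(t,x)]\mid \dot h_i(t,x,u)\le0\text{ if }h_i(t,x)=0\}.
$$

**Definition 2.1.** For an admissible trajectory, an interval is a *rest* if $u=0$ a.e. on it, and a *pulse* if $u=\max\mathcal D(t,x)$ a.e. on it. A *pattern* is an alternating sequence $\sigma=(\sigma_1,\dots,\sigma_q)$ of signs. The trajectory *follows* $\sigma$ if there are times $0=\tau_0\le\dots\le\tau_q=t_f$ such that the arc $[\tau_{i-1},\tau_i]$ is a pulse for $\sigma_i=+$ and a rest for $\sigma_i=-$.

The hybrid simulation follows the pattern $(+)$. Changes of the active constraint inside a pulse are not counted as switches.

Almost everywhere on $\{h_i=0\}$ we have $\dot h_i=0$, and $\dot h_i$ increases strictly with $u$. Hence the input is automatically maximal there. An interval is therefore a pulse if and only if

$$
u=U(t,x)\quad\text{a.e. on the part of the interval where }h<0. \tag{5}
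$$

### C. Optimal Control Theory

An admissible trajectory is an *extremal with terminal costate* $c$ if there is a bounded function $\lambda$, with *switching function* $\psi=\mathbf 1^\top\lambda$, such that

$$
\lambda(t)=e^{A(t_f-t)}c-\int_{(t,t_f]}e^{A(\tau-t)}\,d\mu(\tau),\qquad d\mu=p\,\psi^+d\tau+d\nu, \tag{6}
$$

$$
u=U(t,x)\text{ a.e. on }\{\psi>0\},\qquad u=0\text{ a.e. on }\{\psi<0\}. \tag{7}
$$

Here $p\ge0$ is a bounded measurable $\mathbb R^n$-valued function, corresponding to the relative sensitivities of [1]. The finite $\mathbb R^n$-valued measure $\nu\ge0$ is supported on the times at which a state constraint is active. The function $\lambda$ is right-continuous.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $\phi$ be $C^1$. Every optimal trajectory is an extremal with $-c\in\lambda_0\nabla\phi(x(t_f))+N_Z(x(t_f))$, where $\lambda_0\in\{0,1\}$ and $N_Z$ is the limiting normal cone. If $Z=\mathbb R^n$, then $c=-\nabla\phi(x(t_f))$.*

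### D. Problem Formulation

Our goal is to find the patterns that optimal trajectories follow.

**Example 2.1** ([1, Example 2.1], with the states reordered). Let $A=\operatorname{diag}(0,-1)$ and $x_0=(0.5,0.5)^\top$. Maximize $x_2(t_f)$ subject to $u\in[0,1]$ and $(x_1+x_2)u\le4$. Assumption 2.1 holds with $U=4/\max\{4,x_1+x_2\}$. The computations in [1] give the value $0.34$ for the hybrid simulation and $0.94$ for the optimal input, which begins with a long rest. △

## III. THE RULE OF SIGNS

### A. Patterns That Fit a Set of Modes

**Definition 3.1.** A pattern $(\sigma_1,\dots,\sigma_q)$ *fits* $P\subseteq\{1,\dots,n\}$ if there are indices

$$
1\le j_1<\dots<j_q\le n\quad\text{with}\quad j_i\in P\text{ whenever }\sigma_i=+.
$$

Let $\kappa(P)$ be the largest size of a subset of $P$ containing no two consecutive integers.

A pattern that fits $P$ has at most $n$ arcs and at most $\kappa(P)\le|P|$ pulses. For example, if $P=\{1,3\}$ and $n\ge4$, then $(+,-,+,-)$ fits $P$, while $(-,+,-,+)$ does not.

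### B. Main Result

**Theorem 3.1.** *Let Assumption 2.1 hold, and consider an extremal with terminal costate $c\ne0$. Suppose that $h$ is absent or that $c$ has a negative entry. Then the extremal follows a pattern that fits $P(c)$. In particular, it has at most $\kappa(P(c))$ pulses and at most $n-1$ switches. If $\mathbf 1^\top c\ge0$, the pattern can be chosen to end with $+$.*

In Example 2.1, $c=(0,1)^\top$. Thus, for every horizon, every optimal input is a possibly empty rest followed by one pulse.

Some nondegeneracy condition is needed when $h$ is present. If $x_1(t_f)$ is maximized subject to $x_1\le1$, then every admissible input that ends on this bound is optimal, whatever its shape. Section IV covers such cases.

The difficulty in Theorem 3.1 is that the measure $\mu$ in (6) is unknown. It can lower each component of the costate independently and create sign changes that $c$ does not have. The proof samples $\psi$ once in each arc and combines the samples with alternating weights. Lemma B.1 in the Appendix shows that, for suitable weights, every component of $\mu$ enters the combination with the same sign.

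### C. State-Dependent Lower Bounds

A Feldbaum bound also holds when both input limits move, as they do under voltage limits for charging and discharging.

**Proposition 3.1.** *Replace (3) by $L(t,x)\le u\le U(t,x)$, where $L\le U$ are bounded, measurable in $t$, uniformly Lipschitz in $x$, and non-increasing in each $x_j$. Let $Z=\mathbb R^n$, and let $\phi\in C^1$ depend only on $x_1,\dots,x_k$. Every optimal input with $\nabla\phi(x(t_f))\ne0$ alternates between $L$ and $U$ with at most $k-1$ switches.*

## IV. REDUCTION TO FEW PULSES

### A. General Result

The next result involves neither an objective nor a nondegeneracy condition.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $P$ be a proper subset of $\{1,\dots,n\}$. For every admissible trajectory $\bar x$, there is an admissible trajectory $x$ that follows a pattern fitting $P$ and satisfies*

$$
x_j(t_f)=\bar x_j(t_f)\quad(j\in P),\qquad x_j(t_f)\le\bar x_j(t_f)\quad(j\notin P). \tag{8}
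$$

To match all $n$ modes, append an unused mode with $a_{n+1}<a_n$. The theorem then shows that every reachable terminal state is reached with at most $\lceil n/2\rceil$ pulses.

**Assumption 4.1 (Rewarded modes).** The set $P$ is a proper subset of $\{1,\dots,n\}$, and lowering a coordinate $x_j$ with $j\notin P$ never increases $\phi$ and never leads out of $Z$.

The dependence on the modes in $P$ is unrestricted. Terminal equality constraints on them are allowed.

**Corollary 4.1.** *If Assumptions 2.1 and 4.1 hold and problem (1)–(3) is feasible, then it has a globally optimal trajectory that follows a pattern fitting $P$.*

### B. Connection to Hybrid Simulation

**Lemma 4.1.** *Under Assumption 2.1, every pattern and every choice of its switching times determine exactly one admissible trajectory.*

The problem in Corollary 4.1 is therefore equivalent to a minimization over $2\kappa(P)$ switching times. Each candidate is evaluated by turning the hybrid simulation on and off. The reduced problem need not be convex, but its size is at most $2|P|$ for every $n$ and $t_f$.

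**Corollary 4.2 (Delayed hybrid simulation).** *Let Assumption 2.1 hold, and maximize $c^\top x(t_f)$ with $Z=\mathbb R^n$. Suppose that $c\ge0$ is non-zero and is supported on one mode or on two adjacent modes.*

*(a) For some $\tau\in[0,t_f]$, it is globally optimal to rest until $\tau$ and then run the hybrid simulation. If $h$ is absent, every optimal input has this form.*

*(b) Suppose also that $U$ and $h$ do not depend on $t$ and that $Ax_0=0$. If $\hat x$ is the undelayed hybrid simulation, then the optimal value is*

$$
\max_{0\le t\le t_f}c^\top\hat x(t).
$$

In case (b), one simulation solves the possibly nonconvex problem globally: shift the simulated input so that the peak of the objective occurs at $t_f$. The undelayed hybrid simulation is optimal exactly when the peak already occurs there.

## V. SHARPNESS

### A. Every Allowed Pattern Occurs

Consider maximizing $c^\top x(t_f)$ with $c\ge0$ and $c\ne0$. Under a constant input bound, the solution is $u\equiv u_{\max}$. Under monotone mixed constraints, Theorem 3.1 allows the patterns that fit $P(c)$ and end with $+$. One linear constraint suffices to produce any of them.

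**Theorem 5.1.** *Let $a_1\le0$, $x_0=0$, and $c\ge0$. Let $\sigma$ fit $P(c)$ and end with $+$. There are $t_f>0$, $\beta>0$, and a constant vector $p\ge0$ such that the problem*

$$
\max_u\ c^\top x(t_f)\quad\text{s.t.}\quad(2),\quad 0\le u\le1,\quad u+p^\top x\le\beta \tag{9}
$$

*has a unique solution. This solution follows $\sigma$, all its arcs have positive length, and its maximum feasible input is always positive.*

For such $A$, $x_0$, and $c\ne0$, the largest number of pulses needed, over all horizons and all constraints satisfying Assumption 2.1, is therefore exactly $\kappa(P(c))$. In particular, the support condition in Corollary 4.2 is necessary for a delay always to suffice. Maximizing $x_1+x_2$ never needs a second pulse, whereas maximizing $x_1+x_3$ can.

### B. Mixed Monotonicity

Mixed monotonicity is proposed for further study in [1]. The following example shows that no horizon-independent bound remains if a constraint increases in one mode and decreases in another.

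**Example 5.1.** Let $A=\operatorname{diag}(-2,-3,-4)$ and $x_0=0$. Maximize $c^\top x(t_f)$ with $c=(3,-4,1)^\top$, subject to

$$
0\le u\le1-x_1+x_3.
$$

Admissible trajectories satisfy $x_1\ge x_3\ge0$. Hence $u\le1$, $x_1\le1/2$, and the upper bound is at least $1/2$.

Put $p=(1,0,-1)^\top$, and solve $\dot\lambda=-A\lambda+p\psi^+$ with $\psi=\mathbf 1^\top\lambda$ and $\lambda(t_f)=c$. Differentiating $\lambda^\top x$ gives

$$
c^\top x(t_f)=\int_0^{t_f}\big(\psi^+(u+p^\top x)-\psi^-u\big)\,dt\le\int_0^{t_f}\psi^+dt.
$$

Equality holds exactly when the input is maximal on $\{\psi>0\}$ and zero on $\{\psi<0\}$.

Let $\ell=e^{3(t_f-t)}\lambda$ and $\theta=\mathbf 1^\top\ell$. Then $\ell_2\equiv-4$, $\dot\theta=\ell_3-\ell_1$, and

$$
\ddot\theta=4-|\theta|,\qquad\theta(t_f)=0,\qquad\dot\theta(t_f)=-2.
$$

Consequently $\dot\theta^2-8\theta+\theta|\theta|=4$, and $\theta$ oscillates periodically between $2\sqrt3-4<0$ and $4+2\sqrt5$. The optimal input is unique, and its number of pulses grows linearly with $t_f$. With the bound $1-x_1-x_3$ instead, Theorem 3.1 allows at most two pulses for every $t_f$. △

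## VI. APPLICATION EXAMPLE: BATTERY CHARGING

### A. The Single-Particle Model without Model Reduction

Because the pulse bound does not depend on $n$, it passes to the diffusion equation. In the single-particle model used in [1], lithium diffuses in two spheres with radii $R_\pm$ and diffusivities $D_\pm$. The surface fluxes are proportional to the current $I\ge0$. Take uniform initial concentrations. Let $y_+$ be the fall of the surface concentration in the positive electrode, and $y_-$ its rise in the negative electrode. The eigenfunction expansion [15, Chap. 6] gives

$$
y_\pm(t)=g_\pm\int_0^t\Big(3+2\sum_{k\ge1}e^{-D_\pm z_k^2(t-\tau)/R_\pm^2}\Big)I(\tau)\,d\tau,
$$

where $g_\pm>0$ and the $z_k$ are the positive roots of $\tan z=z$. List the distinct rates as $0=a_1>a_2>\cdots$, and set $x_j(t)=\int_0^te^{a_j(t-\tau)}I(\tau)\,d\tau$. Then

$$
y=\sum_{j\ge1}C_jx_j,\qquad 0\le C_j\in\mathbb R^2,\qquad\sum_{j\ge2}\frac{\|C_j\|}{|a_j|}<\infty. \tag{10}
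$$

The state of charge (SOC) is an affine function of $x_1$. The two components of $\sum_{j\ge2}C_jx_j$ are the gaps between the surface and average concentrations.

We assume that the operating limits have the form

$$
0\le I\le U(y),\qquad U:\mathbb R^2\to[0,I_{\max}]\text{ Lipschitz and non-increasing}. \tag{11}
$$

On a compact operating range, the voltage limit has this form under the properties used in [1, Sec. VI]: the voltage increases with both components of $y$ and has a positive derivative with respect to $I$. The feedback $I=U(y)$ is then the CC-CV rule.

### B. One Charging Pulse Suffices

**Proposition 6.1.** *For the model (10)–(11) and every admissible current $\bar I$, there are $0\le\tau_1\le\tau_2\le t_f$ and an admissible current $I$ with $I=U(y)$ on $[\tau_1,\tau_2]$ and $I=0$ elsewhere, such that:*

*(a) $I$ and $\bar I$ give the same final SOC and the same time-averaged SOC;*

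*(b) $x_j(t_f)\le\bar x_j(t_f)$ for every $j\ge2$.*

Consider any cost that depends on the final SOC, the average SOC, and the terminal concentration gaps, and is non-decreasing in the gaps. The average SOC can serve as a proxy for calendar aging, and the gaps measure how far the cell is from equilibrium at $t_f$. For such costs, no multistage or pulsed protocol outperforms the best single CC-CV run. Only its start and stop times need to be chosen.

## VII. CONCLUSIONS

For diagonal systems under Assumption 2.1, the number of pulses needed for optimality is controlled by the rewarded modes and their positions in the spectrum. The bound does not depend on the horizon or on the form of the constraints, and it is attained in the setting of Theorem 5.1. When one mode is maximized, the hybrid simulation needs only a delay.

Nonlinear running costs and nonlinear dynamics, including resistive heating, are not covered. Example 5.1 shows that any extension to constraints of mixed monotonicity needs further hypotheses.

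## APPENDIX

### A. Proof of Lemma 2.1

Write $u=vU(t,x)$ with $v\in[0,1]$. Along the optimal trajectory, choose $v=0$ wherever $U=0$. The control set is now fixed, the dynamics are Lipschitz in $x$, and the state constraint $\max_ih_i\le0$ is locally Lipschitz.

The nonsmooth maximum principle [16, Thm. 9.3.1] provides a number $\lambda_0\ge0$, an absolutely continuous arc $\xi$, and a finite scalar measure $\eta\ge0$, not all zero. The measure is supported where a state constraint is active. There is also a Borel function $\gamma$ that lies $\eta$-a.e. in the convex hull of the active gradients $\nabla_xh_i$. With $\lambda(t)=\xi(t)+\int_{[0,t]}\gamma\,d\eta$ and $\psi=\mathbf 1^\top\lambda$, these objects satisfy

$$
-\dot\xi\in A\lambda+v\psi\,\partial_xU\ \text{ a.e.},\qquad-\lambda(t_f)\in\lambda_0\nabla\phi+N_Z,
$$

and $v$ maximizes $v\psi U$ over $[0,1]$ a.e. Here $\partial_xU$ is Clarke's generalized gradient, which is bounded and non-positive.

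The maximum condition and the choice of $v$ give (7), and $v=0$ a.e. on $\{\psi<0\}$. Put $p=(\dot\xi+A\lambda)/\psi$ on $\{\psi>0\}$ and $p=0$ elsewhere, and let $d\nu=\gamma\,d\eta$. Then $p\ge0$ is bounded and $d\lambda=-A\lambda\,dt+p\psi^+dt+d\nu$. Integration gives (6).

Now let $Z=\mathbb R^n$, and suppose that $\lambda_0=0$. Then $c=0$, so $\lambda\le0$. Any point $t^*$ in the support of $\eta$ is positive, because $h(0,x_0)<0$. Since $\mathbf 1^\top\gamma>0$, (6) would give $\psi<0$ on $[0,t^*)$. By (7) and (4), no state constraint would be active at $t^*$, which is impossible. Thus $\eta=0$, and then $\mu=0$ and $\xi=0$. This contradicts nontriviality, so we may normalize $\lambda_0=1$. ∎

### B. Truncated Exponential Sums

We use Descartes' rule in the following form [8, Part V, Problem 77]. A non-zero exponential sum with real exponents has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes when ordered by exponent.

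**Lemma B.1.** *Let $s_1<\dots<s_q$, let $B$ be a set of $q-1$ real numbers, and put $\pi_B(a)=\prod_{b\in B}(a-b)$. There is a unique sum*

$$
S(a)=\sum_{i=1}^qw_ie^{-as_i},\qquad w_1=1,
$$

*that vanishes on $B$. It satisfies $(-1)^{i-1}w_i>0$ and $\operatorname{sgn}S=\operatorname{sgn}\pi_B$. Its truncations $S_l(a)=\sum_{i\le l}w_ie^{-as_i}$, $1\le l\le q$, satisfy*

$$
(-1)^{l-1}S_l(a)\ge0 \tag{12}
$$

*whenever (i) $(-1)^{l-1}\pi_B(a)\ge0$, or (ii) $a<b$ for all $b\in B$.*

*Proof.* The $q-1$ linear conditions have a non-zero solution $w$. By Descartes' rule, every non-zero solution has strictly alternating entries. In particular $w_1\ne0$, which gives uniqueness. The same rule shows that the zeros in $B$ are simple and that there are no others. Since $S(a)>0$ for large $a$, the signs of $S$ and $\pi_B$ agree.

This proves (12) for $l=q$, and the case $l=1$ is immediate. For $1<l<q$, we use induction on $q$. Since $|B|\ge2$, we can choose $b\in B$ with $b\ne a$. Put $C=B\setminus\{b\}$. Let $F$ and $G$ be the sums associated with $C$ on the nodes $s_1,\dots,s_{q-1}$ and $s_2,\dots,s_q$, respectively.

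For $z\notin C$, the ratio $\rho(z)=F(z)/G(z)$ is positive. By uniqueness, $F-\rho(z)G$ is the sum associated with $C\cup\{z\}$ on all $q$ nodes. Define

$$
f=(-1)^{l-1}F_l(a),\qquad g=(-1)^{l-2}G_{l-1}(a).
$$

Then (12) is the inequality $f+\rho(b)g\ge0$.

*Case 1: $a\in B$.* Then $\pi_C(a)=0$, and the induction hypothesis gives $f\ge0$ and $g\ge0$.

*Case 2: $a\notin B$.* Case 1, applied to the set $C\cup\{a\}$, gives

$$
f+\rho(a)g\ge0. \tag{13}
$$

Moreover, $S(a)=(\rho(a)-\rho(b))G(a)$. Hence $\rho(a)-\rho(b)$ has the sign of $\pi_B(a)/\pi_C(a)=a-b$.

If $a>b$, then (i) must hold, and $(-1)^{l-1}\pi_C(a)>0$. Induction gives $f\ge0$. Since $0<\rho(b)<\rho(a)$, the number $f+\rho(b)g$ is a convex combination of $f$ and the left side of (13), so it is non-negative.

If $a<b$, then either $(-1)^{l-2}\pi_C(a)>0$ or $a$ lies below all of $C$. Induction gives $g\ge0$. Since $\rho(b)>\rho(a)$, the claim follows from (13). ∎

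### C. Proof of Theorem 3.1

Give a time $t\in[0,t_f]$ the *type* $+$ if $\psi(t)\ge0$, and the type $-$ otherwise. Steps 1–3 prove the following claim.

*If $s_1<\dots<s_q$ have alternating types $\sigma_1,\dots,\sigma_q$, then $\sigma$ fits $P(c)$.*

**Step 1: Choice of modes.** Suppose that $\sigma$ does not fit. Set $j_0=0$. Successively choose $j_i\le n$ as the smallest index above $j_{i-1}$, subject to $c_{j_i}>0$ if $\sigma_i=+$. This procedure must fail. After shortening the sequence, we may assume that it first fails at $i=q$. Put $j_q=n+1$ and $B=\{a_{j_1},\dots,a_{j_{q-1}}\}$.

Every index $j$ that was not chosen satisfies $j_{i-1}<j<j_i$ for some $i\le q$. Because it was skipped, $\sigma_i=+$ and $c_j\le0$. Exactly $i-1$ elements of $B$ exceed $a_j$, so $\pi_B(a_j)$ has the sign $(-1)^{i-1}=\sigma_1$. At the chosen indices, $\pi_B(a_j)=0$. Therefore

$$
\sigma_1\pi_B(a_j)\ge0\quad\text{and}\quad\sigma_1c_j\pi_B(a_j)\le0\qquad\text{for all }j. \tag{14}
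$$

**Step 2: Choice of times.** For each $l<q$ with $\sigma_l=-$, replace $s_{l+1}$ by $\inf\{t>s_l\mid\psi(t)\ge0\}$. By right-continuity, this time exceeds $s_l$ and has type $+$. The order and the types are thus preserved.

Now $\psi<0$ on $[s_l,s_{l+1})$, so this interval is a rest. By (4), no state constraint is active on $(s_l,s_{l+1}]$. Hence

$$
\mu\big((s_l,s_{l+1}]\big)=0\qquad\text{if }l<q\text{ and }\sigma_l=-. \tag{15}
$$

**Step 3: A weighted sum.** Apply Lemma B.1 to these times and to $B$, and set $s_{q+1}=t_f$. Equation (6) gives

$$
\sum_{i=1}^qw_i\psi(s_i)=\sum_{j=1}^nc_je^{a_jt_f}S(a_j)-\sum_{j=1}^n\sum_{l=1}^qS_l(a_j)\int_{(s_l,s_{l+1}]}e^{a_j\tau}\,d\mu_j(\tau). \tag{16}
$$

Multiply (16) by $\sigma_1$. The first sum on the right is then non-positive by (14). Every term in the double sum is non-negative, for the following reasons.

- If $l=q$, then $\sigma_1S(a_j)\ge0$ by (14).
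- If $l<q$ and $\sigma_l=+$, then $(-1)^{l-1}=\sigma_1$, so (14) and (12) give $\sigma_1S_l(a_j)\ge0$.
- If $l<q$ and $\sigma_l=-$, then the integral vanishes by (15).

Thus $\sum_i\sigma_1w_i\psi(s_i)\le0$. However, $\sigma_1w_i$ has the sign $\sigma_i$. Each term is therefore non-negative, and it is positive when $\sigma_i=-$. This is a contradiction unless $\sigma=(+)$.

In that remaining case, failure to fit means $c\le0$. As $c\ne0$, (6) gives $\psi<0$ everywhere, contradicting $\psi(s_1)\ge0$. The claim is proved.

**Step 4: No singular arcs away from the state constraints.** The costate never vanishes. If some $c_j<0$, then $\lambda_j<0$ throughout by (6). If $h$ is absent, then $\lambda$ solves a homogeneous linear equation with bounded coefficients and terminal value $c\ne0$.

Fix $t_0$ at which $h<0$. Near $t_0$ we have $\dot\lambda=-A\lambda+r(t)\psi$ for a bounded function $r$. Hence

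$$
\psi(t)=\mathbf 1^\top e^{-A(t-t_0)}\lambda(t_0)+\int_{t_0}^tK(t,\tau)\psi(\tau)\,d\tau
$$

with $K$ bounded. The first term is analytic, and it is not identically zero because the $a_j$ are distinct. It thus equals $\alpha(t-t_0)^m+O(|t-t_0|^{m+1})$ for some $\alpha\ne0$ and $m\ge0$. Gronwall's inequality gives $\psi=O(|t-t_0|^m)$, so the integral is $O(|t-t_0|^{m+1})$. Therefore $\psi\ne0$ in a punctured neighborhood of $t_0$. The zeros of $\psi$ in $\{h<0\}$ are isolated and form a null set.

**Step 5: The pattern.** By the claim, a sequence of times with alternating types has length at most $n$. Take a longest one, with types $\sigma$. By maximality, the type changes exactly once between consecutive members, and it does not change before the first or after the last. Thus $[0,t_f]$ splits into intervals of constant type, possibly single points, in the order $\sigma$.

The intervals of type $-$ are rests by (7). Those of type $+$ are pulses by (7), Step 4, and (5). Finally, $\psi(t_f)=\mathbf 1^\top c$, which gives the statement about the last sign. ∎

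### D. Proof of Proposition 3.1

Write $u=(1-v)L+vU$ with $v\in[0,1]$. As in Appendix A, PMP gives

$$
\dot\lambda=-A\lambda+p\psi,\qquad\lambda(t_f)=c=-\nabla\phi\ne0,
$$

with $p\ge0$ bounded, $u=U$ on $\{\psi>0\}$, and $u=L$ on $\{\psi<0\}$. By the argument of Step 4, $\psi$ has finitely many zeros.

Suppose that $\psi$ changes sign at least $k$ times. Let $s_2<\dots<s_{k+1}$ be its last $k$ sign changes. Choose $s_1<s_2$ so that $\psi$ has no zero in $[s_1,s_2)$, and let $\sigma_1$ be its sign there. Identity (16) holds with $q=k+1$, $B=\{a_1,\dots,a_k\}$, and the signed measure $d\mu=p\psi\,d\tau$.

Every $a_j$ lies in $B$ or below it, so (12) holds at $a_j$ for every $l$. The measure $\sigma_1(-1)^{l-1}\mu$ is non-negative on $(s_l,s_{l+1}]$. Also, $c_jS(a_j)=0$ for all $j$. Multiplying (16) by $\sigma_1$ now gives $|\psi(s_1)|\le0$, a contradiction. ∎

### E. Proof of Theorem 4.1 and Corollary 4.1

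*Compactness.* Any sequence of admissible inputs $u^k$ has a subsequence converging weak-* in $L^\infty$ to some $u$. The states then converge uniformly, and so does $U(t,x^k(t))$. Hence the limit is admissible.

Suppose that all $u^k$ follow the same pattern, and pass to a subsequence along which the switching times converge. Rests pass to rests. Consider a compact interval in the interior of a limiting $+$ arc on which $h(t,x(t))<0$. For large $k$, (5) gives $u^k=U(t,x^k)$ a.e. there, so $u=U(t,x)$ a.e. there. By (5), the limit follows the same pattern.

*Penalization.* Let $\bar z=\bar x(t_f)$ and define the $C^1$ cost

$$
\Phi_k(z)=\sum_{j\notin P}z_j+k\sum_{j\in P}(z_j-\bar z_j)^2+k\sum_{j\notin P}\big((z_j-\bar z_j)^+\big)^2.
$$

By compactness, some admissible $x^k$ minimizes $\Phi_k(x(t_f))$. By Lemma 2.1, it is an extremal whose terminal costate satisfies $c_j\le-1$ for all $j\notin P$. Since $P$ is a proper subset, Theorem 3.1 applies, and $x^k$ follows a pattern that fits $P(c)\subseteq P$.

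There are finitely many such patterns. A subsequence therefore converges to an admissible $x$ that follows one of them. Finally, $\Phi_k(x^k(t_f))\le\sum_{j\notin P}\bar z_j$, and the terminal states are bounded. The sums of squares are thus $O(1/k)$, which proves (8).

For Corollary 4.1, compactness gives an optimal trajectory $\bar x$. By Assumption 4.1, the trajectory in (8) also ends in $Z$ and costs no more. ∎

### F. Proof of Lemma 4.1 and Corollary 4.2

*Corollary 4.2(a).* Append an unused mode with $a_{n+1}<a_n$. For $0<\varepsilon\le\mathbf 1^\top c$, maximize $c^\top x(t_f)-\varepsilon x_{n+1}(t_f)$. By Lemma 2.1 and Theorem 3.1, a maximizer follows a pattern that fits $P(c)$ and ends with $+$. Since $\kappa(P(c))=1$, this pattern is $(+)$ or $(-,+)$. Letting $\varepsilon\to0$ and using Appendix E gives an optimal trajectory of the same form. If $h$ is absent, Theorem 3.1 applies directly to every optimal trajectory.

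*Existence in Lemma 4.1.* For $c=(1,0,\dots,0)^\top$, the preceding argument leaves only the pattern $(+)$. Applying it from any reachable pair with $h<0$ shows that a pulse from that pair exists up to $t_f$. After empty arcs are removed and adjacent pulses merged, each pulse starts at time $0$ or after a rest. In both cases $h<0$ at its start. The arcs can therefore be constructed in order.

*Uniqueness in Lemma 4.1.* Let $(x,u)$ and $(\tilde x,\tilde u)$ be pulses with the same state at $t_0$. Put $M=\max_j|a_j|$ and

$$
d(t)=\int_{t_0}^t(u-\tilde u)\,d\tau,\qquad E(t)=M\int_{t_0}^t\|x-\tilde x\|_\infty\,d\tau.
$$

By (2), $|x_j-\tilde x_j-d|\le E$ for every $j$. Wherever $d>E$, we have $x>\tilde x$ and hence $h(t,\tilde x)<0$. Almost everywhere on this set, (5) gives

$$
\tilde u=U(t,\tilde x)\ge U(t,x)\ge u.
$$

Thus $d-E$ cannot increase while it is positive, and so $d\le E$. By symmetry, $|d|\le E$. It follows that $\dot E\le2ME$, whence $E=d=0$ and $x=\tilde x$.

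*Corollary 4.2(b).* The state stays at $x_0$ during the initial rest. By time invariance and uniqueness, the trajectory with delay $\tau$ ends at $\hat x(t_f-\tau)$. Maximizing over $\tau$ and using (a) proves the formula. ∎

### G. Proof of Theorem 5.1

Problem (9) satisfies Assumption 2.1 with $U=\min\{1,(\beta-p^\top x)^+\}$. Taking the positive part changes nothing: since $x\ge0$ and $a_j\le0$, the function $\omega=\beta-p^\top x$ satisfies $\dot\omega\ge-(\mathbf 1^\top p)\omega^+$ and stays positive.

Let $q$ be the length of $\sigma$. If $q=1$, take $p=0$ and $\beta=1$. Assume $q\ge2$, and let $j_1<\dots<j_q$ be as in Definition 3.1.

**Step 1: A target switching function.** Choose $T>0$ with $|a_n|T\le1/(2q)$, and put $\Delta=T/q$. Choose $d\ne0$, supported on $j_1,\dots,j_q$, such that

$$
\psi_0(t)=\sum_jd_je^{a_j(T-t)}
$$

vanishes at $\Delta,2\Delta,\dots,(q-1)\Delta$. By Descartes' rule, these zeros are simple, there are no others, and the $d_{j_i}$ alternate in sign. Normalize so that $d_{j_i}$ has the sign $\sigma_i$. The term $j_q$ dominates as $t\to\infty$, so $\psi_0$ has the sign $\sigma_i$ on $((i-1)\Delta,i\Delta)$, and $\mathbf 1^\top d=\psi_0(T)>0$.

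The positive entries of $d$ have indices in $P(c)$. After scaling $d$ down, we therefore have $r=c-d\ge0$. Also $r\ne0$, because $d$ has a negative entry.

**Step 2: The constraint.** For $0<\delta\le T$, set

$$
\vartheta=\ln\frac{\mathbf 1^\top c}{\mathbf 1^\top d}>0,\qquad p=\frac{\vartheta\,r}{\delta\,\mathbf 1^\top r},\qquad t_f=T+\delta.
$$

Let $\lambda(t_f)=c$, with $\dot\lambda=-A\lambda+p\psi$ on $[T,t_f]$ and $\dot\lambda=-A\lambda$ on $[0,T]$, where $\psi=\mathbf 1^\top\lambda$. As $\delta\to0$, uniformly for $s\in[0,1]$,

$$
\lambda(t_f-s\delta)=e^{s\delta(A-p\mathbf 1^\top)}c\ \longrightarrow\ c-(1-e^{-s\vartheta})\frac{\mathbf 1^\top c}{\mathbf 1^\top r}\,r.
$$

The entries of the limit sum to $e^{-s\vartheta}\mathbf 1^\top c>0$, and at $s=1$ the limit is $d$. Hence $\psi\to\psi_0$ in $C^1[0,T]$. Fix $\delta$ so small that $\psi$ has exactly $q-1$ zeros, takes the signs $\sigma_1,\dots,\sigma_q$ in order, and is positive on $[T-\Delta/2,t_f]$.

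**Step 3: The candidate.** On $[0,T]$, put $u^\star=1$ where $\psi>0$ and $u^\star=0$ elsewhere. There $0\le x_j^\star\le T$, so $\dot x_j^\star\ge u^\star-1/(2q)$. Thus $x_j^\star$ increases on $[T-\Delta/2,T]$, and for earlier $t$,

$$
x_j^\star(T)-x_j^\star(t)\ge\frac\Delta2-\frac T{2q}=0.
$$

With $\beta=1+p^\top x^\star(T)$, the maximum feasible input is therefore $1$ on $[0,T]$.

On $[T,t_f]$, put $u^\star=\beta-p^\top x^\star$. Then $u^\star(T)=1$ and

$$
\dot u^\star=\sum_jp_j\big(|a_j|x_j^\star-u^\star\big).
$$

As long as $0<u^\star\le1$, we have $0\le|a_j|x_j^\star\le1/q<1$. Hence $\dot u^\star<0$ when $u^\star=1$, and $\dot u^\star\ge-(\mathbf 1^\top p)u^\star$. So $u^\star$ stays in $(0,1]$. The candidate is admissible and follows $\sigma$ with arcs of positive length.

**Step 4: Optimality.** For every admissible input, differentiating $\lambda^\top x$ gives

$$
c^\top x(t_f)=\int_0^T\psi u\,dt+\int_T^{t_f}\psi\,(u+p^\top x)\,dt\le\int_0^T\psi^+dt+\beta\int_T^{t_f}\psi\,dt.
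$$

Equality holds if and only if $u=u^\star$ a.e. ∎

### H. Proof of Proposition 6.1

Take $n\ge2$ so large that $\varepsilon=1/n<|a_2|$. Consider the finite system with zero initial state and rates

$$
0>-\varepsilon>a_2>\dots>a_n,
$$

under the bound $0\le I\le U(\sum_{j\le n}C_jx_j)$. The extra mode, with rate $-\varepsilon$, does not enter the bound. The omitted terms of (10) are non-negative and $U$ is non-increasing, so $\bar I$ is admissible for this system.

Apply Theorem 4.1 with $P$ consisting of the two adjacent modes with rates $0$ and $-\varepsilon$. Since $\kappa(P)=1$, we obtain a current $I_n$ that follows $(-,+,-)$, possibly with empty arcs. It satisfies (b) for $2\le j\le n$. The two equalities in (8) give

$$
\int_0^{t_f}(I_n-\bar I)\,dt=0,\qquad\int_0^{t_f}\frac{1-e^{-\varepsilon(t_f-t)}}{\varepsilon}\,(I_n-\bar I)\,dt=0. \tag{17}
$$

Pass to a subsequence along which $I_n$ converges weak-* to $I$ and the switching times converge to $\tau_1$ and $\tau_2$. Each fixed mode converges uniformly, which proves (b). Since $0\le x_j\le I_{\max}/|a_j|$ for $j\ge2$, (10) shows that the truncated outputs converge uniformly to the full output $y$ of $I$. Hence $I=U(y)$ on $[\tau_1,\tau_2]$ and $I=0$ elsewhere.

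The kernel in the second integral of (17) converges uniformly to $t_f-t$. In the limit, (17) therefore gives $x_1(t_f)=\bar x_1(t_f)$ and $\int_0^{t_f}x_1\,dt=\int_0^{t_f}\bar x_1\,dt$. This proves (a). ∎
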